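\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sp}{\mathbb S}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dv}{div}

\title{Entropy estimates for the angles in Log-concave Ensembles of proportional size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
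Take $N$ independent uniform points in a centrally symmetric isotropic convex body in $\R^n$ and record only the angles between them. How large must $N$ be before these angles can be told from those of Gaussian vectors? We show that $N$ must be at least proportional to $n$. More precisely, for every symmetric isotropic log-concave distribution and every $N\le cn$, the joint law of the angles has relative entropy at most $CN^2/n^2$ with respect to its Gaussian counterpart. Without symmetry the bound is $CN^2/n$, in the same range. No smoothness or uniform convexity is assumed. The cube and the product exponential distribution show that the resulting thresholds, $n$ and $\sqrt n$, are optimal. The proof uses the recent solution of the Kannan--Lov\'asz--Simonovits isoperimetric conjecture.

\medskip
\noindent AMS Classification: primary 52A23, 60B20; secondary 60E15, 94A17

\noindent Keywords: convex bodies, log-concave measures, Gram matrices, Wishart Ensemble, relative entropy, universality
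\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_N$ be independent copies of an isotropic log-concave random vector $X\in\R^n$, and let $A$ be the $n\times N$ matrix with these columns. Adamczak, Litvak, Pajor and Tomczak-Jaegermann \cite{ALPT} proved that a sample of size proportional to $n$ recovers the covariance matrix of $X$, just as for Gaussian vectors. They named the law of $AA^*$ a \emph{Log-concave Ensemble}, after the Wishart Ensemble, and asked about the similarity of the two spectra. A good deal is now known about this, from the Marchenko--Pastur law \cite{PP} to the Tracy--Widom law \cite{CL}.

Each of these results treats one statistic. Our aim is to compare the laws themselves. Two things have to be discarded first: the position of the sample in space, and the lengths $|X_i|$, which already separate a Euclidean ball from a Gaussian measure. What is left is the matrix of angles
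$$
\Big(\frac{\la X_i,X_j\ra}{|X_i|\,|X_j|}\Big)_{i,j\le N}.
$$
Denote its law by $\mathcal A_N(X)$, and let $G$ be a standard Gaussian vector in $\R^n$. Then $\mathcal A_N(G)$ is the law of a Wishart matrix normalized to have unit diagonal.

\smallskip
\noindent{\bf Question:} \emph{Let $K$ be an isotropic convex body in $\R^n$. By \cite{ALPT}, $Cn$ random points of $K$ suffice to see its inertia ellipsoid. Do the angles between $cn$ random points see anything else of $K$?}
\smallskip

Earlier work on the law of the inner products concerns much smaller samples. For $N=2$, Jiang, Lee and Vempala \cite{JLV} showed that the optimal rate of Gaussian approximation of $\la X_1,X_2\ra$ is essentially equivalent to the Kannan--Lov\'asz--Simonovits (KLS) isoperimetric conjecture. For Gaussian $X$, the inner products are asymptotically independent Gaussian variables in total variation when $N^3=o(n)$ \cite{BDER,JL}. Bubeck and Ganguly \cite{BG} extended this to vectors with i.i.d.\ log-concave coordinates, for $N^3\log^2n=o(n)$; see also \cite{Mik}. Beyond $n^{1/3}$ the inner products are visibly dependent, and approximation by independent variables is no longer possible. In a related direction, \cite{DNS} shows that order $n$ points are needed to detect certain convex truncations of the Gaussian measure.

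We answer the question for all bodies. Write $D$ for relative entropy. Theorem \ref{main} states that for $N\le cn$,
\begin{equation}\label{intro}
D\big(\mathcal A_N(X)\,\|\,\mathcal A_N(G)\big)\le
\begin{cases} CN^2/n^2&\text{if $X$ is symmetric,}\\ CN^2/n&\text{in general,}\end{cases}
\end{equation}
where $C,c>0$ are absolute constants. So for a symmetric body the answer is negative. With probability $1-CN/n$, the matrix $A$ is a Gaussian matrix up to a rotation and a rescaling of its columns. Moreover, for $N\le cn$, \emph{every} property of the angles whose Gaussian probability tends to one also has probability tending to one for symmetric $X$ (Corollary \ref{cor}).

The cube attains the first bound in (\ref{intro}) for all $2\le N\le cn$. Without symmetry the answer changes: the angles of the product exponential distribution are recognizable as soon as $N/\sqrt n\to\infty$ (Proposition \ref{lower}).

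\medskip
The method of \cite{BG} adds the points one at a time and conditions on the previous ones. At proportional size this conditioning reveals too much. We use instead the fact that a function $g$ of the angles is invariant under rotations, that is, $\sum_iX_i\wedge\nabla_ig=0$. The law of $X$ is not invariant, so the Hoeffding components of $g$ are not either. But the identity ties each component to those with one more variable. We show that the failure of invariance at level $m$ is at most $CN/n$ times the failure at level $m+1$, plus a small source term. After $c\log n$ levels, any polynomial a priori bound is forgotten.

For this to work up to $N=cn$, the constant $C$ must depend neither on $n$ nor on the level. The main difficulty is that the density of $X$ and the function $g$ may both be very rough. We remove the uncontrolled derivatives by integrating by parts along a Brenier map, and by a Poincar\'e inequality on the non-convex sets where a few angles are fixed. Throughout we rely on the KLS inequality, recently proved in the preprint \cite{BKL}, and on the slicing theorem \cite{KL}.

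\medskip
Section \ref{prelim} fixes the conventions and collects the tools. Section \ref{local} studies one random vector in the presence of at most $c\log n$ others; its result is Theorem \ref{one}. In Section \ref{angles} we deduce (\ref{intro}). Section \ref{further} contains the examples.

\section{Notation and preliminaries}\label{prelim}

We write $|\cdot|$ for the Euclidean and Hilbert--Schmidt norms, $\|\cdot\|$ for the operator norm, and $\|Y\|_p=(\E|Y|^p)^{1/p}$. The orthogonal projection onto $F$ is $P_F$, and $x\wedge v=x\otimes v-v\otimes x$. Let $\Sp=\sqrt n\,S^{n-1}$, with uniform probability $\sigma$, and let $\hat x=\sqrt n\,x/|x|$. The letters $C,c$ denote positive absolute constants, and $n$ is assumed larger than an absolute constant.

A random vector is \emph{isotropic} if it has mean zero and covariance $\Id$, and \emph{log-concave} if it has a log-concave density. From now on $X$ is isotropic with log-concave density $f$, and
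$$
\eps=1/n\ \text{ if $f$ is even},\qquad \eps=1/\sqrt n\ \text{ otherwise}.
$$
Relative entropy is lower semicontinuous, so in proving (\ref{intro}) we may replace $X$ by $\sqrt{1-s}X+\sqrt sG$. We therefore assume until Section \ref{further} that $f$ is smooth and positive.

\begin{thm}[\cite{BKL}, Theorem 1.1, and \cite{KL}]\label{kls}
Every log-concave vector $Y\in\R^n$ satisfies $\Var u(Y)\le C\|\Cov Y\|\,\E|\nabla u(Y)|^2$ for locally Lipschitz $u$. If $Y$ is isotropic, its density is bounded by $C^n$.
\end{thm}

We use several standard consequences and companions of this theorem. If $\|\Cov Y\|\le C$, then 1-Lipschitz functions of $Y$ have tails $Ce^{-ct}$ about their means, and
\begin{equation}\label{cheeger}
\E|u(Y)-\E u(Y)|\le C\,\E|\nabla u(Y)|
\end{equation}
(see \cite{M}). Both Poincar\'e inequalities extend to Hilbert-valued $u$, the second by averaging over Gaussian linear functionals. For every matrix $B$ we have $\Var\la BX,X\ra\le C|B|^2$. The density satisfies (see \cite{LV,BGVV})
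\begin{equation}\label{dens}
e^{-Cn}\mathbf 1_{\{|x|\le c\}}\le f(x)\le e^{Cn-c|x|}.
\end{equation}
Finally, a Hilbert-valued polynomial $P$ of degree $d$ in a log-concave vector satisfies \cite{CW}
\begin{equation}\label{poly}
\|P\|_p\le(Cp)^d\|P\|_2,\qquad p\ge2 .
\end{equation}

\begin{definition}
Put $L=\log n$. The letter $\Lambda$ stands for a factor at most $CL^C$. The letter $\beta$ stands for a \emph{negligible} quantity, one that is at most $Ce^{-cL^3}$. Both may change from line to line. An event is \emph{very likely} if its complement has negligible probability.
\end{definition}

Note that $e^{CL^2}\beta$ is negligible. So is the integral, over an event of negligible probability, of a variable with $L_2$ norm at most $e^{CL^2}$. If an event depending on two independent variables is very likely, then very likely its section at the first variable is very likely. We use these facts without comment.

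Let $Z_1,\dots,Z_k$ be independent copies of $X$, where $1\le k\le L$, and let $F$ be their span. Let $\mathcal G$ be the event that the Gram matrix of the vectors $Z_\alpha/\sqrt n$ has its spectrum in $[1/2,2]$.

\begin{lemma}\label{tensor}
The event $\mathcal G$ is very likely. Let $M$ be a $d$-linear map from $\R^n$ to a Hilbert space, $d\le8$, and let $M_F$ be its restriction to $F$.

(i) If $M$ is symmetric and $p\ge2$, then
$$\|\mathbf 1_{\mathcal G}M_F\|_p\le C(kp)^dn^{-d/2}\sup_Z\|M[Z^{\otimes d}]\|_2 .$$
The supremum is over isotropic log-concave $Z$, symmetric if $X$ is.

(ii) For such $M$ and $Z$,
$$\|M[Z^{\otimes d}]\|_2\le C\sum_{j=0}^d\big|M[\E Z^{\otimes j}]\big|\le C|M|n^{d/4},$$
where $M[\E Z^{\otimes j}]$ is the contraction in $j$ variables. One may replace $d/4$ by $(d-1)/4$ if $d\in\{1,3\}$, or if $d$ is odd and $Z$ is symmetric.

(iii) If $d=2$, then very likely all unit vectors $\theta,\theta'\in F$ satisfy
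$$\big|M[\theta,\theta']-\la\theta,\theta'\ra\tr M/n\big|\le\Lambda|M|/n .$$
\end{lemma}

\begin{proof}
For bilinear $M$ we have $\|M[Z_\alpha,Z_{\alpha'}]-\delta_{\alpha\alpha'}\tr M\|_2\le C|M|$. Use (\ref{poly}) with $p=L^3$. Applied to the scalar product, this gives the claim on $\mathcal G$. Applied to the traceless part of $M$, it gives (iii).

On $\mathcal G$ we have $|M_F|\le Cn^{-d/2}\sum|M[Z_{\alpha_1},\dots,Z_{\alpha_d}]|$. A signed sum of $d$ of the $Z_\alpha$ is a bounded multiple of an isotropic log-concave vector. So (i) follows by polarization and (\ref{poly}).

The first inequality in (ii) is the Poincar\'e inequality applied $d$ times. For the second, $|\E Z^{\otimes j}|^2=\E\la Z,Z'\ra^j\le Cn^{j/2}$, where $Z'$ is an independent copy. In the special cases the term $j=d$ either vanishes or is controlled by $|\E Z^{\otimes3}|\le C\sqrt n$, which follows from the variance bound for quadratic forms.
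\end{proof}

\section{Rotations of one random vector}\label{local}

In this section $F$ is as above, with orthonormal basis $\theta_1,\dots,\theta_k$, and is independent of $X$. Unless stated otherwise, expectations are taken with $F$ fixed. A statement holds for \emph{typical} $F$ if it is very likely with respect to $Z_1,\dots,Z_k$.

Call a function $u$ on $\R^n\setminus\{0\}$ \emph{admissible} if $u(x)=u(\hat x)$ and its supremum and Lipschitz constant on $\Sp$ are at most $n^\kappa$. Here $\kappa$ is an arbitrary fixed constant, on which the other constants may depend. The singularity at the origin is harmless: by (\ref{dens}), multiplying $u$ by $\min(1,|x|)$ changes all expectations below negligibly.

Put $y=y(x)=P_F\hat x$, and let $W=W(u)$ be the projection of $\nabla u(x)$ onto $(F+\R x)^\perp$. Thus $W$ is the gradient along the sets where the angles with $Z_1,\dots,Z_k$ are fixed. Since $\nabla u\perp x$, for $|y|\le\sqrt n/2$ we may write
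$$\nabla u=W+\sum_\alpha\lambda_\alpha\nabla y_\alpha,\qquad \nabla y_\alpha=\frac{\sqrt n}{|x|}\theta_\alpha-\frac{y_\alpha x}{|x|^2},$$
with $|\lambda|\le Cn^\kappa$. Set $\lambda=0$ elsewhere. Very likely $||X|-\sqrt n|+|y|\le L^3$. Using a Lipschitz cutoff, we find vector fields $e_\alpha$, with supremum and Lipschitz constant at most $\Lambda/\sqrt n$, such that very likely
\begin{equation}\label{split}
\nabla u=W+\sum_\alpha\lambda_\alpha(\theta_\alpha+e_\alpha).
\end{equation}
We want to bound $\E\,X\wedge\nabla u$ in terms of $u$ and $W$ alone. The first three lemmas remove $\lambda$.

Let $\gamma_n$ be the standard Gaussian density, let $Y=X+G$ with $G$ independent of $X$, and let $f_Y$ be the conditional density of $X$ given $Y$. Let $T=T_Y$ be the Brenier map from $\gamma_n$ to $f_Y$. We realize $X=T_Y(\zeta)$, with $\zeta$ standard Gaussian and independent of $Y$, and put $H=\nabla T_Y(\zeta)$. Since $f_Y/\gamma_n$ is log-concave, Caffarelli's contraction theorem \cite{Ca} gives $0\le H\le\Id$. The second estimate below goes back to Kolesnikov \cite{Ko}.

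\begin{lemma}\label{brenier}
Very likely $\tr H\ge cn$. For every unit vector $v$, the weak derivative of $H$ with respect to $\zeta$ satisfies $\|\partial_vH\|_2\le1$.
\end{lemma}

\begin{proof}
Almost surely $f_Y(T\zeta)\det H=\gamma_n(\zeta)$. We have $f_Y\le C^n/(f*\gamma_n)(Y)$. Very likely $\zeta$ and $Y$ lie in the ball of radius $3\sqrt n$, whose volume is at most $C^n$. Hence very likely $\gamma_n(\zeta)\ge c^n$ and $(f*\gamma_n)(Y)\ge c^n$. Then $\tr H\ge n(\det H)^{1/n}\ge cn$.

Let $T_\pm=T(\zeta\pm hv)$, with derivatives $H_\pm$. The map $\bar T=(T_++T_-)/2$ is the Lipschitz gradient of a convex function, so $\int f_Y(\bar T)\det\nabla\bar T\le1$. Now $f_Y$ is log-concave, and $-\log\det$ is 1-strongly convex on $\{0<H\le\Id\}$. Therefore
$$1\ge\int\sqrt{\gamma_n(\zeta+hv)\gamma_n(\zeta-hv)}\;e^{|H_+-H_-|^2/8}\,d\zeta=e^{-h^2/2}\,\E_\zeta e^{|H_+-H_-|^2/8}.$$
By Jensen's inequality $\E_\zeta|H_+-H_-|^2\le4h^2$. Let $h\to0$.
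\end{proof}

\begin{definition}
A function $\psi(X)$ with $\|\psi\|_2\le n^C$ is \emph{small} if very likely it coincides with a locally Lipschitz function $\psi'$ such that
$$|\psi'|\le\Lambda,\qquad\|\psi'\|_2+\|P_FH\nabla\psi'\|_2\le\Lambda n^{-1/8}.$$
\end{definition}

\begin{lemma}\label{ibp}
For typical $F$, every small $\psi$ and every admissible $u$ satisfy
$$|\E\,\psi\lambda|\le\Lambda n^{-1/8}\big(\|u\|_2+\|W\|_2\big)+\beta .$$
\end{lemma}

\begin{proof}
We may assume $\psi=\psi'$. Let $\nabla_F$ denote the gradient in $\zeta$ along $F$, and set $\Gamma_{\alpha'\alpha}=\la H\theta_{\alpha'},\theta_\alpha+e_\alpha\ra$. By (\ref{split}), very likely
$$\nabla_F(u\circ T)=P_FHW+\Gamma\lambda .$$
By Lemma \ref{brenier}, and Lemma \ref{tensor}(iii) applied for each fixed $H$, very likely $\|\Gamma^{-1}\|\le C$. Let $Q$ be a bounded Lipschitz function of $\Gamma$ that equals $\Gamma^{-1}$ on this event.

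The tensor $\nabla H$ is a symmetric trilinear map with values in $L_2$, of norm at most $\sqrt n$. By Lemma \ref{tensor}, its restriction to a typical $F$ has norm at most $\Lambda n^{-1/4}$. The terms of $\nabla_F\Gamma$ that involve $e_\alpha$ have $L_2$ norm at most $\Lambda n^{-1/2}$. Thus $\|\nabla_FQ\|_2\le\Lambda n^{-1/4}$.

Solving for $\lambda$ and integrating by parts in $\zeta$, we get, up to a negligible error,
$$\E\,\psi\lambda=\E\,u\big(\psi QP_F\zeta-\dv_F(\psi Q)\big)-\E\,\psi QP_FHW .$$
Since $\nabla_F(\psi\circ T)=P_FH\nabla\psi$, the coefficients of $u$ and of $W$ have $L_2$ norm at most $\Lambda n^{-1/8}$.
\end{proof}

The small weights will come from a Stein kernel (cf.\ \cite{CFP}). Let $(P_t)$ be the semigroup generated by $\mathcal L=\Delta+\la\nabla\log f,\nabla\ra$. Put $\varphi_w=\int_0^\infty P_t\la\cdot,w\ra\,dt$, so that $-\mathcal L\varphi_w=\la\cdot,w\ra$. Define the matrix $\tau(x)$ by $\tau^*w=\nabla\varphi_w$. Then $\E\,Xu=\E\,\tau\nabla u$. In particular $\tau_0=\tau-\Id$ is centered, and for every matrix $B$,
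\begin{equation}\label{stein}
\E\la BX,X\ra u=\E\la\tau,B\ra u+\E\la BX,\tau\nabla u\ra .
\end{equation}
Let $|w|=1$. Log-concavity gives $|\nabla P_t\la\cdot,w\ra|\le1$ and, by Bochner's formula, $\|\nabla^2\varphi_w\|_2\le1$ (see \cite{BGL}). Theorem \ref{kls} gives $\|\nabla P_t\la\cdot,w\ra\|_2\le e^{-ct}$. Interpolating and integrating in $t$, we obtain for $p\ge2$
\begin{equation}\label{tau}
\|\tau^*w\|_p\le Cp,\qquad\|\tau\|_p\le Cp\sqrt n,\qquad(\E\|\tau\|^p)^{1/p}\le C(p+L).
\end{equation}
Define exponents $4/3=p_0<p_1<\dots<2$ by
$$\frac1{p_k}=\frac12+\frac1{k+4},$$
and let $p_k'$ be the conjugate exponents.

\begin{lemma}\label{kernel}
For typical $F$ the following hold for all unit vectors $w,w'\in\R^n$ and $\theta\in F$.

(i) $\|\la\tau_0\theta,w\ra\|_2+\|\la\tau_0w,\theta\ra\|_2\le\Lambda n^{-1/8}$.

(ii) The function $\la\tau_0(\theta_\alpha+e_\alpha),w\ra$ is small, and so is its product with $\la X,w'\ra$.

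(iii) If $|B|\le1$ and $P_{F^\perp}BP_{F^\perp}=0$, then $\|\tau_0^*BX\|_{p_k'}\le C$.
\end{lemma}

\begin{proof}
(i) Let $|B|=1$ and $u=\la\tau_0,B\ra$. Then $\|\nabla u\|_2\le\sqrt n$, and (\ref{stein}) gives $\|u\|_2^2\le C\|u\|_2+\Lambda\sqrt n$. So the covariance operator of $\tau$ has norm at most $\Lambda\sqrt n$. Its trace is at most $Cn$, hence its Hilbert--Schmidt norm is at most $\Lambda n^{3/4}$. This is also the norm $|M|$ of the map $M[\theta,\theta']=\E\,\tau_0\theta\otimes\tau_0\theta'$, while $\|\tr M\|\le\Lambda$. Lemma \ref{tensor}(iii) gives $\|M[\theta,\theta]\|\le\Lambda n^{-1/4}$. The same argument applies to $\tau_0^*$.

(ii) Define $M$, with values in $L_2(\PP;\R^n)$, by $\la M[\theta,\theta'],w\ra=\la\nabla^2\varphi_w\theta,H\theta'\ra$. Then $|M|\le\sqrt n$ and $\|\la\tr M,w\ra\|_2\le\sqrt n$. By Lemma \ref{tensor}(iii),
$$\|P_FH\nabla\la\tau_0\theta,w\ra\|_2\le\Lambda n^{-1/2}.$$
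The function $\la\tau_0e_\alpha,w\ra$ and its gradient have $L_2$ norms at most $\Lambda n^{-1/2}$. It remains to use (i), and to truncate $\la\tau_0(\theta_\alpha+e_\alpha),w\ra$ and $\la X,w'\ra$ separately at level $L^4$.

(iii) Apply Lemma \ref{tensor}(iii) to $\tau_0\tau_0^*(x)$ for each fixed $x$. Very likely $\|\tau_0^*P_F\|^2\le|\tau_0|^2/n+1$. By (\ref{tau}) and H\"older's inequality, $\|\tau_0^*P_FBX\|_4\le C$. The remaining part is
$$v=\sum_\alpha\la X,\theta_\alpha\ra\,\tau_0^*w_\alpha,\qquad w_\alpha=P_{F^\perp}B\theta_\alpha,\qquad\sum_\alpha|w_\alpha|^2\le1 .$$
The triangle inequality gives $\|v\|_4\le C\sqrt k$. Now put
$$M[\theta,\theta']=\E\big(\la X,\theta\ra\la X,\theta'\ra-\la\theta,\theta'\ra\big)\tau_0\tau_0^* .$$
The variance bound for quadratic forms gives $|M|\le C\|\tau_0\tau_0^*\|_2\le\Lambda\sqrt n$ and $\|\tr M\|\le\Lambda\sqrt n$. Hence $\|M[\theta_\alpha,\theta_{\alpha'}]\|\le\Lambda n^{-1/2}$, and
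$$\|v\|_2^2\le\sum_\alpha\|\tau_0^*w_\alpha\|_2^2+\Lambda n^{-1/2}\le C.$$
By interpolation, $\|v\|_{p_k'}\le Ck^{2/(k+4)}\le C$.
\end{proof}

Next we show that $W$ controls the distance from $u$ to the functions of $y$. The following lemma is a simple form of E.~Milman's principle \cite{M} that concentration and convexity imply a spectral gap. The use of a Gaussian observation is as in \cite{KO}.

\begin{lemma}\label{weak}
Let $\pi$ be a probability measure on a Euclidean space such that any two sets of measure at least $b$, where $b\le1/4$, are at distance less than $d$. Let $t=1/(64d^2)$, and assume that $e^{-t|\xi|^2/4}\pi(d\xi)$ is log-concave. Then every bounded Lipschitz $u$ satisfies
$$\Var_\pi u\le Cd^2\,\E_\pi|\nabla u|^2+Cb\,\|u\|_\infty^2 .$$
\end{lemma}

\begin{proof}
Assume that $u$ is centered and $|u|\le1$. Let $\xi\sim\pi$, let $\xi_t=\xi+G/\sqrt t$ with $G$ an independent standard Gaussian vector, and put $g(\xi_t)=\E(u\mid\xi_t)$. The conditional law of $\xi$ is $t/2$-strongly log-concave, so
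$$\|u\|_2^2-\|g\|_2^2\le(2/t)\,\E|\nabla u|^2.$$
Let $Sg(\xi)=\E_G\,g(\xi+G/\sqrt t)$. If $|\xi-\xi'|\le d$, the Cauchy--Schwarz inequality gives
$$|Sg(\xi)-Sg(\xi')|^2\le(e^{td^2}-1)\,S(g^2)(\xi')\le S(g^2)(\xi')/32 .$$
Let $m$ be a median of $Sg$. The set $\{S(g^2)\le4\|g\|_2^2\}$ meets each of $\{Sg\le m\}$ and $\{Sg\ge m\}$ in measure at least $1/4$. Outside a set of measure $2b$, every point is within distance $d$ of both intersections. Hence $\Var Sg\le\|g\|_2^2/8+8b$. Therefore
$$\|g\|_2^2=\E\,uSg\le\|u\|_2\big(\|u\|_2^2/8+8b\big)^{1/2}\le\|u\|_2^2/2+Cb ,$$
and the lemma follows.
\end{proof}

Define $V$ by $V(x)^{-n}=\frac1{(n-1)!}\int_0^\infty f(rx)r^{n-1}dr$. By Ball's theorem (\cite{Ba}, see also \cite{BGVV}), $V$ is convex and positively homogeneous. By (\ref{dens}), $c|x|\le V(x)\le Cn|x|$. The function $e^{-V}$ is the density of a vector $X'$ whose direction has the same law as that of $X$. The density of $\hat X$ with respect to $\sigma$ is proportional to $V^{-n}$. In particular,
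\begin{equation}\label{loglip}
\text{the logarithm of the density of $\hat X$ is $Cn^{3/2}$-Lipschitz.}
\end{equation}

\begin{lemma}\label{fibre}
For typical $F$, every admissible $u$ satisfies
$$\|u-\E(u\mid y)\|_2\le\Lambda\|W\|_2+\beta.$$
\end{lemma}

\begin{proof}
Since $f\le C^n$, rearrangement on a ray shows that the conditional mean of $|X|^2$, given the direction $\omega\in S^{n-1}$, is at least $cn^2/V(\omega)^2$. For $X'$ this mean equals $n(n+1)/V(\omega)^2$. Thus $\E X'\otimes X'\le C\Id$, and $X'$ has exponential concentration. Its density is at most 1, so very likely $c\sqrt n\le|X'|\le C\sqrt n$. It is therefore enough to prove the lemma for $X'$.

We first make the potential flatter along $F$. Let
$$V_F(x)=\max\{\la z,x\ra:\ z\in\partial V(0),\ |P_Fz|\le n^{3/4}\},$$
and let $\pi$ be the probability measure proportional to $e^{-V_F}$. Then $c|x|\le V_F\le V$, so $\pi$ has second moment and Poincar\'e constant at most $Cn^2$. Since $|\nabla V|\le Cn$, Lemma \ref{tensor} shows that very likely $|P_F\nabla V(X')|\le\Lambda\sqrt n$. On this event $V_F(X')=V(X')$. Apply the Poincar\'e inequality of $\pi$ to the square root of the density of $X'$ with respect to $\pi$. Its variance is at most $Cn^2\,\E|\nabla(V-V_F)(X')|^2\le\beta$. So $\pi$ and the law of $X'$ are within total variation distance $\beta_0=e^{-cL^3}$, and we may work with $\pi$.

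Write $x=\xi+r(\xi)v$ with $\xi\in F^\perp$ and $v\in F$. Here $r$ is a smooth convex function with $r\ge c\sqrt n$ and $\nabla^2r\le Cn^{-1/2}\Id$, equal to $|\xi|$ for $|\xi|\ge c_1\sqrt n$, and $c_1$ is a small constant. Very likely $|\xi|>c_1\sqrt n$ and $|v|\le n^{-3/8}$. On this event $v$ is a function of $y$, and the gradient of $u$ in $\xi$ at fixed $v$ equals $W$.

The conditional law $\pi_v$ of $\xi$ has density proportional to
$$\exp\big(-V_F(\xi+r(\xi)v)\big)\,r(\xi)^k .$$
For $|v|\le n^{-3/8}$, the function $V_F(\xi+sv)+n^{3/8}s$ is convex in $(\xi,s)$ and nondecreasing in $s$. It stays convex when we substitute $s=r(\xi)$. Hence the potential of $\pi_v$ has Hessian at least $-Cn^{-1/8}\Id$.

It remains to check concentration. Let $\beta_1=\beta_0^{1/3}$. Very likely $v$ is such that its marginal density is at least $\beta_1$ and $\pi_v(|\xi|>n)\le\beta_1$. On $\{|\xi|\le n\}$, moving $v$ by $n^{-2}$ changes the joint density by a bounded factor. Hence, if $\pi_v(E)\ge2\beta_1$, then
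$$\pi(E+F)\ge\beta_1^2e^{-CL^2}\ge2\beta_0,\qquad\text{so}\qquad\PP(X'\in E+F)\ge\beta_0 .$$
Any two such sets are at distance less than $CL^3$. Apply Lemma \ref{weak} to $\pi_v$ with $d=CL^3$, and integrate over $v$.
\end{proof}

The last two lemmas deal with functions of $y$.

\begin{lemma}\label{fourier}
Let $Z$ be isotropic, log-concave and independent of $X$. If $|\psi|\le1$ and $r\ge n^{1/200}$, then
$$\E_Z\big|\E_X\,\psi(X)e^{ir\la Z,\hat X\ra/\sqrt n}\big|^2\le2r^{-L^2}.$$
\end{lemma}

\begin{proof}
Let $\phi$ be the characteristic function of $Z$, and let $E=\{x:|\phi(rx/\sqrt n)|\ge r^{-L^2}\}$. Expanding the square, we bound the left side by $r^{-L^2}+\PP(\hat X_1-\hat X_2\in E)$. Fourier inversion and the density bound in Theorem \ref{kls}, applied to a sum of $l$ copies of $Z-Z'$, give $\int|\phi|^{2l}\le(C/\sqrt l)^n$. With $l=\lfloor n/4L^2\rfloor$ we get ${\rm vol}\,E\le(CL/\sqrt r)^n$.

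The difference of two independent uniform points of $\Sp$ has density at most $C^n/|x|$ on the ball of radius $2\sqrt n$. This density has $L_2$ norm at most $C^n$. The law of $\hat X$ restricted to the event $|X|\le s\sqrt n$ is at most $(Cs)^n\sigma$. Taking $s=r^{1/10}$, we conclude that
$$\PP(\hat X_1-\hat X_2\in E)\le(Cs)^{2n}({\rm vol}\,E)^{1/2}+Ce^{-cs}\le r^{-L^2}.\qedhere$$
\end{proof}

Let $\rho$ be the density of $y$ on $F$, and define
$$q(y)=\E(\hat X\mid y)\,\rho(y)+\nabla\rho(y)\in\R^n .$$
Thus $\int\phi\,q=\E\,\hat X\phi(y)-\E\nabla\phi(y)$ is the defect in the Gaussian integration by parts formula.

\begin{lemma}\label{llt}
There is $c_0\in(0,1)$ with the following property. For $1\le k\le c_0L$ there is a random variable $R=R(Z_1,\dots,Z_k)$, with $\|R\|_p\le C(kp)^C\eps$ for all $p\ge2$, such that for typical $F$
$$|q|+|\nabla q|\le R\,(k+|y|)^8\rho+\beta\qquad\text{on }F.$$
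\end{lemma}

\begin{proof}
\emph{An expansion.} Let $\tilde X=aX$, where $a=\sqrt n/\max(|X|,\sqrt n/2)$. This is a 2-Lipschitz image of $X$, it is bounded by $\sqrt n$, and very likely it equals $\hat X$. We use iterated Stein kernels, as in \cite{Fa}. By (\ref{cheeger}) and the Hahn--Banach theorem, for every bounded tensor-valued function $\Theta$ of $\tilde X$ there is $\Theta'$ with $\|\Theta'\|_\infty\le C\|\Theta\|_\infty$ and $\E\la\Theta-\E\Theta,\phi\ra=\E\la\Theta',\nabla\phi\ra$ for all smooth $\phi$. Start from $\Theta_0=\tilde X$ and iterate eight times. For smooth scalar $\phi$ we get
\begin{equation}\label{expand}
\E\,\tilde X\phi(\tilde X)-\E\nabla\phi(\tilde X)=\sum_{d=0}^7M_d[\E\nabla^d\phi(\tilde X)]+\E\,\Theta_8[\nabla^8\phi(\tilde X)] .
\end{equation}
Here $M_d$ and $\Theta_8$ are symmetric multilinear maps into $\R^n$, of norm at most $C\sqrt n$. Testing on polynomials identifies the coefficients. We have $M_0=\E\tilde X$ and $M_1=\Sigma-\Id$, where $\Sigma=\Cov\tilde X$. For $d\ge2$, $d!\,M_d$ is the cumulant tensor of $\tilde X$ of order $d+1$.

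We claim that for $Z$ as in Lemma \ref{tensor},
\begin{equation}\label{cum}
n^{-d/2}\|M_d[Z^{\otimes d}]\|_2\le C\eps,\qquad0\le d\le7 .
\end{equation}
Since $\|a-1\|_2+\|a^2-1\|_2\le C/\sqrt n$, we have $|M_0|\le C/\sqrt n$. For traceless $B$,
$$|\E\la B\tilde X,\tilde X\ra|=|\E(a^2-1)\la BX,X\ra|\le C|B|/\sqrt n,$$
and $n-\E|\tilde X|^2$ is negligible. So $|M_1|\le C/\sqrt n$. The Poincar\'e inequality for $\tilde X$ gives $|\tr M_2|\le C\sqrt n$. With Lemma \ref{tensor}(ii), these bounds and $|M_d|\le C\sqrt n$ prove (\ref{cum}) with $\eps=n^{-1/2}$.

If $X$ is symmetric, then $M_d=0$ for even $d$, and Lemma \ref{tensor}(ii) gives the bound $C/n$ for $d=1,5,7$. For $d=3$ it gives $Cn^{-3/2}(|M_3|+|M_3[\Id]|)$. Here
$$6M_3[\Id]=\Cov(|\tilde X|^2,\tilde X\otimes\tilde X)-2\Sigma^2,$$
and the first term is negligible. So $|M_3[\Id]|\le C\sqrt n$, and (\ref{cum}) is proved.

Put $R=C\eps+C\mathbf 1_{\mathcal G}\sum_d|(M_d)_F|$. By Lemma \ref{tensor} it has the required moments, and $R\le\Lambda\eps$ for typical $F$. By the same lemma, very likely $|(\Theta_8)_F|\le\Lambda n^{-3/2}$.

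\smallskip
\emph{Pointwise bounds.} Fix a function on $\R$ whose Fourier transform equals 1 on $[-1,1]$, and which is $O(e^{-\sqrt{|s|}})$ together with each of its derivatives. Let $\chi$ be its $k$-fold tensor power on $F$, rescaled to width $h=n^{-1/100}$ with integral 1. Apply Lemma \ref{fourier} to the frequencies $\sum s_\alpha Z_\alpha/\sqrt n$, integrate over $|s|\ge1/(2h)$, and use Markov's inequality. It follows that for typical $F$, convolution with $\chi$ changes $\rho$ and $q$ negligibly in the $C^{16}$ norm.

Let $\rho^*(y)$ be the supremum of $\rho$ on the ball of radius $\sqrt h$ about $y$. Outside the ball of radius $\sqrt h$ about the origin, $\chi$ and its derivatives of order at most 16 are negligible. Also $\int|\nabla^j\chi|\le\Lambda C^kh^{-j}\le h^{-j-1}$ if $c_0$ is small. Thus, for $j\le16$, both $|\nabla^j\chi|*\rho$ and $|\nabla^j\rho|$ are at most $h^{-j-1}\rho^*+\beta$. Now take for $\phi$ in (\ref{expand}) the translates of $\chi$ and of its derivatives, composed with $P_F$. For $j\le8$ we obtain
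\begin{equation}\label{point}
\Big|\nabla^j\Big(q-\sum_{d=0}^7M_d[(-\nabla)^d\rho]\Big)\Big|\le n^{-5/4}\rho^*+\beta,\qquad|\nabla^jq|\le n^{-1/4}\rho^*+\beta .
\end{equation}

\smallskip
\emph{Comparison of $\rho^*$ with $\rho$.} By the definition of $q$,
\begin{equation}\label{ode}
\nabla\rho=-y\rho+P_Fq .
\end{equation}
For $|y|\ge L^3$, the function $\chi*\rho$ is negligible, and hence so is $\rho$. Therefore $|\nabla\rho|\le2L^3(\rho^*+\beta_1)$ for a fixed negligible $\beta_1>0$. Fix $y_0$, and let $y_1$ maximize $(\rho(y)+\beta_1)e^{-L^4|y-y_0|}$. Maximality gives $\rho^*(y_1)+\beta_1\le2(\rho(y_1)+\beta_1)$. If $y_1\ne y_0$, then also $|\nabla\rho(y_1)|=L^4(\rho(y_1)+\beta_1)$, which is a contradiction. So $y_1=y_0$, and $\rho^*\le2\rho+\beta$ everywhere.

Differentiating (\ref{ode}) and using the second bound in (\ref{point}), we get by induction $|\nabla^j\rho|\le C(k+|y|)^j\rho+\beta$ for $j\le8$. The first bound in (\ref{point}) now proves the lemma.
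\end{proof}

We can now state the result of this section. When $k=1$ we identify $y$ with its coordinate, and put $\mathcal Du=\dv_\Sp(u\nabla_\Sp y)$, evaluated at $\hat X$. For $|y|\le\sqrt n/2$ this reads
$$\mathcal Du=(1-y^2/n)\lambda-(1-1/n)\,yu .$$

\begin{thm}\label{one}
Let $0\le k\le c_0L$. There is a random variable $R=R(Z_1,\dots,Z_k)$, with $\|R\|_p\le C((k+1)p)^C\eps$ for all $p\ge2$, such that for typical $F$ and every admissible $u$
\begin{equation}\label{rot}
|\E\,X\wedge\nabla u|\le C\|W\|_{p_k}+n^{-1/9}\|W\|_2+R\|u\|_2+\beta .
\end{equation}
If $k=1$, then also
\begin{equation}\label{div}
|\E\,\mathcal Du|\le C\|W\|_{4/3}+n^{-1/9}\|W\|_2+R\|u\|_2+\beta .
\end{equation}
\end{thm}

\begin{remark}
The first constant in (\ref{rot}) does not depend on $k$. This is what allows $N$ to be proportional to $n$. The exponent $p_k<2$ will let us use moments of $R$ in place of its maximum, and so avoid a logarithmic loss.
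\end{remark}

\begin{proof}[Proof of Theorem \ref{one}]
We must bound $\E\la BX,\nabla u\ra$ for antisymmetric $B$ with $|B|\le1$. If $B=P_{F^\perp}BP_{F^\perp}$, then $BX\perp F+\R X$, so this expectation is $\E\la BX,W\ra$, which is at most $C\|W\|_{4/3}$. This settles the case $k=0$. For $k\ge1$ it allows us to assume $P_{F^\perp}BP_{F^\perp}=0$.

By (\ref{loglip}), the function $\E(u\mid y)$ is $n^C$-Lipschitz on $\{|y|\le\sqrt n/2\}$. Let $\phi$ be a bounded Lipschitz extension, and write $u=\phi(y)+u_0$. Then $u_0$ is admissible with a larger $\kappa$, and $W(u_0)=W$. We have $\|\phi\|_2\le\|u\|_2+\beta$ and, by Lemma \ref{fibre},
\begin{equation}\label{u0}
\|u_0\|_2\le\Lambda\|W\|_2+\beta .
\end{equation}

Since $\int\nabla\rho\wedge\nabla\phi=0$, the contribution of $\phi(y)$ to $\E\,X\wedge\nabla u$ is
$$\E\,\hat X\wedge(\nabla\phi)(y)=\int q\wedge\nabla\phi=-\sum_\alpha\int\phi\;\partial_\alpha q\wedge\theta_\alpha .$$
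By Lemma \ref{llt} its norm is at most $Ck^9R\|u\|_2+\beta$. We absorb $Ck^9$ into $R$.

Let $\lambda$ now refer to $u_0$. The left side of (\ref{stein}) vanishes, because $B$ is antisymmetric. With (\ref{split}) this gives, up to a negligible error,
$$-\E\la BX,\nabla u_0\ra=\E\la\tau_0,B\ra u_0+\E\la\tau_0^*BX,W\ra+\sum_\alpha\E\,\lambda_\alpha\la BX,\tau_0(\theta_\alpha+e_\alpha)\ra .$$
The middle term is at most $C\|W\|_{p_k}$, by Lemma \ref{kernel}(iii). The matrix $B$ is a sum of $2k$ matrices of the form $w\otimes\theta_\alpha$ or $\theta_\alpha\otimes w$, with $|w|\le1$. So Lemma \ref{kernel}(i), (ii) and Lemma \ref{ibp} bound the other terms by $\Lambda n^{-1/8}(\|u_0\|_2+\|W\|_2)+\beta$. Together with (\ref{u0}), this proves (\ref{rot}).

Now let $k=1$. With $\phi_1=(1-y^2/n)\phi$ we have
$$\E\,\mathcal D\phi=-\int\phi_1\la q,\theta_1\ra+\frac1n\E(3y-y^3)\phi ,$$
which is at most $CR\|u\|_2+\beta$ in absolute value, since $R\ge\eps$. Next, $\E\,yu_0$ is negligible. Hence $|\E\la X,\theta_1\ra u_0|\le\Lambda n^{-1/2}\|u_0\|_2+\beta$. Using $\E Xu_0=\E\tau\nabla u_0$, we get up to a negligible error
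$$\E\,\mathcal Du_0=\E\la X,\theta_1\ra u_0-\E\la\tau^*\theta_1,W\ra-\E\,\psi\lambda,$$
where $\psi=\la\tau_0(\theta_1+e_1),\theta_1\ra+\la e_1,\theta_1\ra+y^2/n$ is small. Now (\ref{div}) follows from (\ref{tau}), Lemma \ref{ibp} and (\ref{u0}).
\end{proof}

\section{Log-concave and Wishart Ensembles}

We return to the question of the introduction. We first prove the upper bounds, by way of a statement about invariant functions, and then show that the thresholds are optimal.

\subsection{Approximation of the law of the angles}\label{angles}

\begin{thm}\label{main}
There are absolute constants $C,c>0$ with the following property. If $X$ is an isotropic log-concave random vector in $\R^n$ and $N\le cn$, then
$$D\big(\mathcal A_N(X)\,\|\,\mathcal A_N(G)\big)\le C\,\frac{N^2}n .$$
If in addition $X$ is symmetric, the right side may be replaced by $CN^2/n^2$.
\end{thm}

\begin{cor}\label{cor}
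Let $X$ be isotropic and log-concave.

(i) For every $N$, the total variation distance between $\mathcal A_N(X)$ and $\mathcal A_N(G)$ is at most $CN\eps$. Consequently $A$ can be coupled with a standard Gaussian $n\times N$ matrix $\mathbf G$ so that, with probability at least $1-CN\eps$, one has $A=U\mathbf GS$ for some orthogonal $U$ and positive diagonal $S$.

(ii) If $N\le cn$ and a set of matrices has $\mathcal A_N(G)$-measure at most $b<1$, then its $\mathcal A_N(X)$-measure is at most $C(1+N^2\eps^2)/\log(1/b)$. For symmetric $X$ this is at most $C/\log(1/b)$.
\end{cor}

\begin{proof}
The bound in (i) is Pinsker's inequality for $N\le cn$, and is trivial for $N>cn$. Two systems of unit vectors with the same Gram matrix differ by an orthogonal map, which gives the coupling. Part (ii) follows from $P(E)\log(1/Q(E))\le D(P\|Q)+\log2$.
\end{proof}

Call a function on $\Sp^N$ \emph{invariant} if it is unchanged when one orthogonal map is applied to all the variables. Put $y_{ij}=\la x_i,x_j\ra/\sqrt n$, and let $\dv_i$ be the spherical divergence in the $i$-th variable. From now on expectations are over the whole sample, and functions on $\Sp^N$ are evaluated at $(\hat X_1,\dots,\hat X_N)$. Theorem \ref{main} rests on the following estimate.

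\begin{prop}\label{inv}
Fix $\kappa$. There are $C,c>0$, depending only on $\kappa$, with the following property. Let $2\le N\le cn$, and let $g$ be invariant, with $\|g\|_2\le1$ and with supremum and Lipschitz constant at most $n^\kappa$. Then
$$|\E\,\dv_1(g\nabla_1y_{12})|\le C\eps .$$
\end{prop}

\begin{proof}
If $c$ is small, the condition $2\le N\le cn$ forces $n$ to be large. Extend $g$ to be homogeneous of degree zero in each variable. Let $\E_i$ denote integration in $X_i$, and consider the Hoeffding decomposition
$$g=\sum_Jg_J,\qquad g_J=\prod_{j\in J}(1-\E_j)\prod_{i\notin J}\E_i\;g .$$
Then $\sum\|g_J\|_2^2\le1$. Put $k_0=\lfloor c_0L\rfloor$. For $|J|\le k_0$, the function $g_J$ is admissible in each variable. There are at most $e^{CL^2}$ such sets $J$, so negligible errors may be summed over them.

For $j\in J$, let $W_j^J$ be the projection of $\nabla_jg_J$ onto the orthogonal complement of $\{X_i:i\in J\}$. Let $\ell_ju=\E_j\,X_j\wedge\nabla_ju$. Define
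$$a_m=\sum\|W_j^J\|_2^2,\qquad a_m'=\sum\|W_j^J\|_{p_{m-1}}^2,\qquad b_m=\sum\|\ell_jg_J\|_2^2,$$
where the sums run over $|J|=m$ and $j\in J$. For fixed $j$ the functions $\nabla_jg_J$ are orthogonal, so
\begin{equation}\label{apriori}
a_m'\le a_m\le\sum_j\|\nabla_jg\|_2^2\le n^C .
\end{equation}

Invariance gives $\sum_iX_i\wedge\nabla_ig=0$. The Hoeffding component of this identity with index $J$ is
\begin{equation}\label{ward}
\sum_{j\in J}X_j\wedge\nabla_jg_J=\sum_{j\in J}\ell_jg_J-\sum_{i\notin J}\ell_ig_{J\cup\{i\}} .
\end{equation}
Multiply the left side on the right by the projection onto the orthogonal complement of $\{X_i:i\in J\}$. The result is $\sum_jX_j\otimes W_j^J$. Very likely the Gram matrix of $(X_j)_{j\in J}$ is at least $(n/2)\Id$, and then
\begin{equation}\label{key}
\Big(\sum_{j\in J}|W_j^J|^2\Big)^{1/2}\le\sqrt{\frac2n}\,\Big(\sum_{j\in J}|\ell_jg_J|+\sum_{i\notin J}|\ell_ig_{J\cup\{i\}}|\Big).
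\end{equation}
We use this inequality twice. Put $\delta=N/n$.

\smallskip
\emph{A bound with a logarithmic loss.} The right side of (\ref{key}) has $N$ terms. Squaring, integrating and summing over $J$ gives
$$a_m\le2\delta(b_m+b_{m+1})+\beta,\qquad1\le m<k_0 .$$
Apply (\ref{rot}) to $g_J$ as a function of $X_j$, with $F$ spanned by the other vectors indexed by $J$. Very likely $R\le\Lambda\eps$, so $b_m\le Ca_m+\Lambda\eps^2$. For small $\delta$ we conclude that
$$a_m\le C\delta\,a_{m+1}+\Lambda\eps^2 .$$
Iterate this up to level $k_0$ and use (\ref{apriori}). If $c$ is small enough, then $(C\delta)^{k_0/2-1}n^C\le n^{-2}$. Hence
\begin{equation}\label{first}
a_m+b_m\le\Lambda\eps^2,\qquad1\le m\le k_0/2+1 .
\end{equation}

\smallskip
\emph{Removing the loss.} Let $|J|=m\le k_0/2$, and take $L_{p_m}$ norms in (\ref{key}). Since $p_{m-1}\le p_m\le2$, Minkowski's inequality shows that the norm of the left side is at least $(\sum_j\|W_j^J\|_{p_{m-1}}^2)^{1/2}$. On the right side use (\ref{rot}) with $k=m$, followed by H\"older's inequality. With $J'=J\cup\{i\}$ this gives
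$$\|\ell_ig_{J'}\|_{p_m}\le C\|W_i^{J'}\|_{p_m}+n^{-1/9}\|W_i^{J'}\|_2+\|R\|_{m+4}\|g_{J'}\|_2+\beta .$$
Here $\|R\|_{m+4}\le Cm^C\eps$. Squaring, summing and using (\ref{first}), we obtain
\begin{align*}
a_m'&\le\frac{Cm}nb_m+C\delta\big(a_{m+1}'+n^{-2/9}a_{m+1}+m^C\eps^2\big)+\beta\\
&\le\tfrac12a_{m+1}'+Cm^C\eps^2 .
\end{align*}
Iterate up to level $\lfloor k_0/2\rfloor$, where (\ref{first}) applies. Since $2^{-k_0/2}\Lambda\le C$, we get $a_1'+a_2'\le C\eps^2$.

\smallskip
The expectation in the statement does not change if we replace $g$ by $u=\E(g\mid X_1,X_2)$. Regard $u$ as a function of $X_1$, with $F=\R X_2$. Then $|W(u)|\le|W_1^{\{1\}}|+|W_1^{\{1,2\}}|$. Integrating (\ref{div}) over $X_2$, we bound the expectation by
$$C(a_1'+a_2')^{1/2}+Cn^{-1/9}(a_1+a_2)^{1/2}+\|R\|_2+\beta\le C\eps .\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume $N\ge2$. Let $U$ be an independent Haar orthogonal matrix, and let $f_N$ be the density of $(U\hat X_1,\dots,U\hat X_N)$ with respect to $\sigma^{\otimes N}$. The Gram matrix determines the orbit, so the relative entropy in question is $\Ent f_N=\int f_N\log f_N$. By (\ref{loglip}), $\log f_N$ is $Cn^2$-Lipschitz.

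Now let $(P_t)$ denote the heat semigroup on $\Sp^N$, whose Ricci curvature is at least $1/2$. We use the standard consequences of this bound from \cite{BGL}. Take $t=n^{-6}$, and put
$$I=\int\frac{|\nabla P_tf_N|^2}{P_tf_N},\qquad h=P_t\log P_tf_N .$$
The Fisher information decreases along the semigroup and starts below $Cn^4$. With the logarithmic Sobolev inequality this gives
\begin{equation}\label{lsi}
\Ent f_N\le\Ent P_tf_N+Cn^4t\le I+Cn^{-2}.
\end{equation}
The function $h$ is invariant. The symmetry of $P_t$ and the bound $|\nabla P_tu|^2\le P_t|\nabla u|^2$ give
\begin{equation}\label{fisher}
I=-\E\,\Delta h,\qquad\E|\nabla h|^2\le I .
\end{equation}
The first two derivatives of $h$ are bounded by $n^C$. Indeed, $\log P_tf_N$ is $Cn^2$-Lipschitz, the rotation fields of each sphere commute with $P_t$, and $|\nabla P_tu|\le\|u\|_\infty/\sqrt t$.

We claim that very likely the Gram matrix of $(\hat X_i)_{i\le N}$ is at least $c_2n\Id$, for an absolute $c_2>0$. By \cite[Corollary 3.8]{ALPT}, $\|A\|\le C\sqrt n$ with probability at least $1-e^{-c\sqrt n}$. For a fixed unit vector $z$, the vector $Az$ is isotropic and log-concave, so $\PP(|Az|\le c\sqrt n)\le e^{-n}$ by Theorem \ref{kls}. A net of cardinality $C^N\le e^{n/2}$ bounds the smallest singular value of $A$ from below. Since $|X_i|\le\|A\|$, the claim follows.

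By invariance, $\nabla_ih$ lies in the span of $x_1,\dots,x_N$, and it is orthogonal to $x_i$. On the set where the Gram matrix is at least $(c_2n/4)\Id$ we may therefore write
$$\nabla_ih=\sum_{j\ne i}g^{ij}\,\nabla_iy_{ij},\qquad\sum_{j\ne i}(g^{ij})^2\le C|\nabla_ih|^2 ,$$
with invariant coefficients $g^{ij}$. Multiply them by a Lipschitz cutoff in the smallest eigenvalue, equal to 1 above $c_2n/2$ and to 0 below $c_2n/4$. They become functions on $\Sp^N$ with supremum and Lipschitz constant at most $n^C$. Very likely $\Delta h=\sum_{i\ne j}\dv_i(g^{ij}\nabla_iy_{ij})$.

Apply Proposition \ref{inv} to each $g^{ij}/(\|g^{ij}\|_2+1/n)$. By (\ref{fisher}) and the Cauchy--Schwarz inequality,
$$I\le C\eps\sum_{i\ne j}\big(\|g^{ij}\|_2+1/n\big)+\beta\le CN\eps\sqrt I+CN^2\eps^2 .$$
Thus $I\le CN^2\eps^2$, and (\ref{lsi}) completes the proof.
\end{proof}

\subsection{Optimality}\label{further}

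\begin{prop}\label{lower}
Let $X$ be uniform on $[-\sqrt3,\sqrt3]^n$, so that $\eps=1/n$, or let $X$ have independent centered standard exponential coordinates, so that $\eps=1/\sqrt n$. For $n\ge C$ and $N\ge2$,
$$D\big(\mathcal A_N(X)\,\|\,\mathcal A_N(G)\big)\ge c\min(1,N^2\eps^2).$$
Moreover, the total variation distance between the two laws tends to 1 when $N\eps\to\infty$.
\end{prop}

\begin{proof}
Let $d=4$ for the cube and $d=3$ for the exponential distribution, so that $\eps=n^{1-d/2}$. For $x\in\Sp$, let $\Phi(x)$ be the projection of $n^{-d/4}x^{\otimes d}$ onto the traceless symmetric tensors. Then $\la\Phi(x_i),\Phi(x_j)\ra$ is the value at $y=y_{ij}$ of
$$y^4-\frac{6n}{n+4}y^2+\frac{3n^2}{(n+2)(n+4)}\qquad\text{or}\qquad y^3-\frac{3n}{n+2}y ,$$
respectively. It has a bounded second moment under both laws. Let $S$ be the sum of these values over $i<j$. In the Gaussian case the summands are centered and uncorrelated, so $\E S=0$ and $\E S^2\le CN^2$.

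For $X$, put $M=\E\Phi(\hat X)$ and $m=|M|^2$, so that $\E S=\binom N2m$. The harmonic polynomial $\sum_{l\le n/2}{\rm Re}\,(x_{2l-1}+ix_{2l})^d$ corresponds to a traceless tensor of norm at most $C\sqrt n$. The mean of each of its terms at $\hat X$ tends to $-12/5$ for the cube and to $2$ for the exponential distribution. Hence $m\ge c\eps$. The Poincar\'e inequality for $\tilde X$ and Lemma \ref{tensor}(ii) give
$$\Var\la M,\Phi(\hat X)\ra\le Cn^{-d/2}\|M[X^{\otimes(d-1)}]\|_2^2+\beta\le Cm\eps\le Cm^2 .$$
Therefore $\Var S\le C(N^2+N^3m^2)$, and Chebyshev's inequality proves the statement on total variation.

Finally, relative entropy dominates the squared Hellinger distance. By the Cauchy--Schwarz inequality, any two laws $P,Q$ satisfy
$$(\E_PS-\E_QS)^2\le2D(P\|Q)\,(\E_PS^2+\E_QS^2).$$
In our case this gives $D\ge cN^4m^2/(N^2+N^4m^2)$, as required.
\end{proof}

\begin{remark}
Theorem \ref{main} concerns the angles only. In Corollary \ref{cor}(i), the diagonal factor need not be independent of $\mathbf G$. We do not prove that the lengths and the angles are approximately independent, and we make no attempt to find the best constant $c$.
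\end{remark}

\end{document}
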